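# Complete Prime Programs Can Need $(3-\varepsilon)^n$ Memory in Every Decomposable Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribeiro and Inoue learn the program of all prime rules of a Boolean network with $n$ atoms, and state a memory bound of $O(2^n)$. For lists of rules, a classical example contradicts this bound. That example has a small decision diagram, however, and their experiments point to diagrams as the way to save memory. We show that no decomposable representation restores the bound. This class includes BDDs and ZDDs over the literals, under any variable ordering, and DNNF circuits. For every fixed $\varepsilon>0$, there are networks defined by $O(n)$ rules of bounded length whose prime rules need size $(3-\varepsilon)^n$ in every such representation, even if subsumed rules may be kept. The base 3 is optimal. We also show that if some atom is inhibited by a conjunction of $c\le n/3$ literals, and all transitions arrive in uniformly random order, then with high probability some intermediate program needs size $3^{n-c}/n^{O(\log n)}$. The results use no complexity assumption.

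**Keywords:** Boolean networks, learning from interpretation transition, prime implicants, decision diagrams, knowledge compilation, lower bounds

## 1 Introduction

Learning from interpretation transition builds a logic program from the observed state changes of a system [9]. In this framework, Ribeiro and Inoue [15] gave a version of the algorithm **LF1T** based on least specialization. After each transition it holds the *complete prime program*, which lists every minimal condition for an atom to become true that is consistent with the observations. Their Theorem 6 states that $O(2^n)$ memory suffices for $n$ atoms. In their experiments the smallest memory use belongs to an earlier version that stores rules in a binary decision diagram (BDD) [16], and they attribute the difference to the data structure.

In this paper, we ask how much such a data structure can save on the complete prime program. For lists of rules, the bound $O(2^n)$ is incorrect: a function of Dunham and Fridshal [6] has $\Theta(3^n/n)$ prime implicants [2]. But these fit in a diagram of size $O(n^3)$. Moreover, the rules for one head are determined by a table of $2^n$ bits, so counting functions cannot give a lower bound above $2^n$. One could therefore hope that the stated bound becomes true once rules share their parts.

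We prove that it does not, for all *decomposable* representations. These build families of rule bodies by unions, and by products of families with no literal in common. We obtain three lower bounds.

- Some programs with $s$ rules have prime rules that need size $2^{s-1}$. No such program has more than $2^s-1$ prime rules (Theorem 1).
- For fixed $\varepsilon>0$, some networks with $O(n)$ rules of bounded length need size $(3-\varepsilon)^n$. So do some networks given by a BDD of linear size (Theorem 2). A trie always achieves $O(3^n)$ per head.
- Under a random transition ordering, every network of bounded in-degree, unless all its functions are constantly true, passes with high probability through a program that needs size $3^n/n^{O(\log n)}$ (Theorem 3 and Corollary 1).

Prime implicants have been stored in decision diagrams since the work of Coudert and Madre [3]; see also [14, 17] and, recently, [11]. Hayase and Imai [8] compared the diagram of a monotone function with that of its prime implicants. Bova *et al.* [1] used expander graphs to prove $2^{\Omega(n)}$ lower bounds for decomposable circuits that represent the models of a CNF formula. Both works concern families with at most $2^n$ members. De Colnet and Marquis [5] studied the time needed to enumerate prime implicants from such circuits. We know of no earlier lower bound above $2^n$ for a decomposable representation of prime implicants.

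We use the thin-set method from monotone arithmetic complexity [7, 10], expansion as in [1], the function of [6], and the extremal formulas described in [18]. The new step is to find thin families of almost $3^n$ prime implicants, and to obtain them from programs of linear size. The proofs are collected in the appendix.

## 2 Background

Let $\mathcal B$ be a set of $n$ atoms. A *state* is a subset of $\mathcal B$, read as a truth assignment. A *body* is a set of literals with no complementary pair, and its *length* is its number of literals. A normal logic program (NLP) is a set of rules $p\leftarrow C$, where $p$ is an atom and $C$ is a body.

A *Boolean network* assigns a Boolean function $f_p$ to each atom $p$. Its *transitions* are the $2^n$ pairs $(I,J)$ with $J=\{p\mid f_p(I)=1\}$. An NLP defines the network in which $f_p$ is the disjunction of the bodies with head $p$. We fix one head $p$ throughout and identify its rules with their bodies. Logarithms written $\log$ have base 2.

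**Definition 1 (Prime body [15]).** Let $E$ be a set of transitions. A state $I$ is a *negative example* if $(I,J)\in E$ for some $J$ with $p\notin J$. A body is **consistent** with $E$ if no negative example satisfies it. It is **prime** if it is consistent and no proper subset of it is. The prime rules of all heads form the **complete prime NLP** of $E$.

When $E$ contains all transitions, the prime bodies are the prime implicants of $f_p$. By Theorem 5 of [15], **LF1T** with least specialization holds the complete prime NLP of the transitions processed so far. This is the only property of the algorithm that we use.

Removing subsumed rules can enlarge a diagram, so an implementation may prefer to keep some of them. We allow for this.

**Definition 2 (Saturated family).** A family of bodies is **saturated** for $E$ if all its members are consistent with $E$ and it contains every prime body.

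## 3 Representing Programs by Rule Circuits

Two families $A$ and $B$ of sets of literals are *separated* if no literal occurs in both. For separated families we write
$$A\times B=\{a\cup b\mid a\in A,\ b\in B\}.$$

**Definition 3 (Rule circuit).** A **rule circuit** is an acyclic circuit whose gates compute families of sets of literals. A leaf computes $\emptyset$, $\{\emptyset\}$, or $\{\{l\}\}$ for a literal $l$. Every other gate computes the union of two inputs or the product of two separated inputs. The **size** is the number of gates, leaves included. We write $\mathrm{mem}_p(E)$ for the least size of a rule circuit whose output is saturated for $E$.

By a decomposable representation we mean one that converts to a rule circuit with an overhead polynomial in $n$. The usual ones do so, when their size is counted in edges.

- Consider an acyclic graph whose source-to-sink paths spell the bodies without repeating a literal. An edge labelled $l$ is a product with $\{\{l\}\}$, and a node is a union. This covers lists, tries, ZDDs [14], ternary decision diagrams [17], and BDDs whose paths are read as rules.
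- Consider a circuit in decomposable negation normal form (DNNF) with one variable $v_l$ per literal, whose models are the characteristic vectors of the bodies. Make it smooth over all $2n$ variables, at the cost of a factor $O(n)$ [4]. Then replace $v_l$ by $\{\{l\}\}$, $\neg v_l$ by $\{\emptyset\}$, $\vee$ by $\cup$, and $\wedge$ by $\times$. This covers ordered BDDs under every ordering of these variables, and free BDDs.

A ternary trie shows that $\mathrm{mem}_p(E)=O(3^n)$ for every $E$.

*Example 1.* Let $n=3a$, and let $f_p$ be true when between $a$ and $2a$ atoms are true [6]. The prime bodies are those with exactly $a$ positive and $a$ negative literals, so there are $n!/(a!)^3=\Theta(3^n/n)$ of them. A diagram that scans the atoms and keeps two counters represents them all in size $O(n^3)$.

To prevent such sharing, we need families that contain no large product.

**Definition 4 (Thin family).** Let $T\ge1$. A family $F$ is **$T$-thin** if $\min(|A|,|B|)\le T$ for all separated $A,B$ with $A\times B\subseteq F$.

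Every subfamily of a $T$-thin family is $T$-thin. The next lemma is the bound of Gashkov and Sergeev [7] in our setting; see also Jukna [10]. The lemma after it is standard. We prove both for completeness.

**Lemma 1 (Thin families need large circuits).** *A rule circuit that computes a $T$-thin family $F$ has size at least $|F|/(2T^3)$.*

**Lemma 2 (Operations on circuits).** *Without increasing the size of a rule circuit, we can discard all bodies that contain a given literal, or erase a given literal from all bodies. At the cost of a factor $(n+1)^2$, we can keep only the bodies of a given length.*

## 4 Prime Programs That Cannot Be Compressed

In this section $E$ is the set of all transitions of a network. The bounds concern the final output, so they hold for every transition ordering.

### 4.1 Programs with Few Rules

A disjunction of $s$ bodies has at most $2^s-1$ prime implicants, and certain decision trees attain this number [2, 18]. We add to such a tree one atom for each pair of leaves. This destroys all nontrivial products.

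For $s\ge2$, take atoms $y_1,\dots,y_{s-1}$, atoms $x_1,\dots,x_s$, and atoms $z_{ij}=z_{ji}$ for distinct $i,j\le s$. Let $P_s$ consist of the rules
$$p\leftarrow y_1\wedge\dots\wedge y_{i-1}\wedge\neg y_i\wedge x_i\wedge\bigwedge_{j\ne i}z_{ij}\qquad(1\le i\le s),$$
where $\neg y_s$ is omitted.

*Example 2.* The first and third rules of $P_3$ have bodies $\{\neg y_1,x_1,z_{12},z_{13}\}$ and $\{y_1,y_2,x_3,z_{13},z_{23}\}$. Together they give the prime body $\{y_2,x_1,x_3,z_{12},z_{13},z_{23}\}$. Each of the seven nonempty sets of rules gives one prime body.

**Theorem 1 (Programs with $s$ rules).** *The network defined by $P_s$ has $2^s-1$ prime bodies for $p$. Every rule circuit that computes exactly these bodies has size at least $2^{s-1}$.*

### 4.2 Reaching the Base 3

The program $P_s$ has $\Theta(s^2)$ atoms, so its bound is far below $2^n$. To obtain thin families that contain a large share of all bodies, we use random negative examples. Put
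$$T_k=10k\,(2k^2)^{\lceil\log(10k)\rceil}=2^{O(\log^2k)}.$$

**Lemma 3 (Random examples leave a thin family).** *Let $H$ be a body of length $c\ge0$, let $k\ge2$ be the number of atoms not occurring in $H$, and let $1\le j\le k$. Draw $m=\lceil2^{j+c}\ln(2k)\rceil$ states independently and uniformly. Say that a body $C$ over those $k$ atoms **survives** if no drawn state satisfies $C\cup H$.*

*(a) With probability at least $1-e^{-3k^2}$, the surviving bodies of length $j$ form a $T_k$-thin family.*

*(b) Each such body of length $j$ survives with probability at least $1/(8k^2)$. It is an inclusion-minimal surviving body with probability at least $1/(16k^2)$.*

A random function has no short program. We therefore apply Lemma 3 only to a constant number of atoms. We divide the atoms into blocks, impose the function of Example 1 on each block, and place a copy of the small random function on each edge of an expander whose vertices are the blocks. Each edge removes few of the degrees of freedom of its two blocks. On the other hand, the two factors of a large product would both vary widely on some edge, which Lemma 3 forbids. A few selector atoms then turn this conjunction of tests into a short program.

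**Theorem 2 (Networks of linear size).** *For every $\varepsilon\in(0,1)$ there is a constant $K$ such that, for all sufficiently large $n$, there is a network on $n$ atoms whose set $E$ of transitions satisfies*
$$\mathrm{mem}_p(E)\ge(3-\varepsilon)^n.$$
*All its functions other than $f_p$ are constantly false, and it can be chosen to have either one of the following properties:*

*(i) it is defined by at most $Kn$ rules, each with at most $K$ literals in its body;*

*(ii) $f_p$ has a decision tree with at most $Kn$ leaves that respects a fixed ordering of the atoms, and hence an ordered BDD of linear size.*

The base 3 is optimal because of the trie. The number of rules is optimal up to the constant $K$, since a network defined by $s$ rules has $\mathrm{mem}_p(E)=O(n2^s)$.

## 5 Memory During Learning

The networks of Theorem 2 are built for the purpose. We now show that ordinary networks cause the same difficulty during a run. An *inhibitor* of $p$ is a body $H$ such that $f_p$ is false in every state that satisfies $H$. If $f_p$ depends on at most $\kappa$ atoms and is not constantly true, then $p$ has an inhibitor of length at most $\kappa$.

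**Theorem 3 (Random transitions).** *Consider any network on $n$ atoms in which $p$ has an inhibitor of length $c$. Let $k=n-c$, and let $j$ be an integer with $c+\sqrt n\le j\le k$. Let $E$ consist of $\lceil2^{j+c}\ln(2k)\rceil$ transitions drawn independently and uniformly. With probability $1-o(1)$,*
$$\mathrm{mem}_p(E)\ge\binom kj2^j\Big/n^{O(\log n)}.$$
*The asymptotic terms are uniform over the network, $c$ and $j$.*

**Corollary 1 (Random ordering).** *Suppose that $p$ has an inhibitor of length $c\le n/3$ and that all $2^n$ transitions are processed in uniformly random order. With probability $1-o(1)$, some prefix $E$ of the ordering has $\mathrm{mem}_p(E)\ge3^{n-c}/n^{O(\log n)}$.*

For a network of bounded in-degree, the final program has only $O(1)$ rules per head. Corollary 1 shows that it can still take almost $3^n$ memory to reach this program by least specialization, in any decomposable representation. The following simple bound shows that an assumption on the ordering is needed.

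**Theorem 4 (Lexicographic ordering).** *Suppose that $f_p$ depends on at most $\kappa$ atoms and that all transitions are processed in lexicographic order of their initial states. Then every prefix has at most $3^\kappa(n+1)$ prime bodies for $p$.*

## 6 Conclusion and Future Work

We determined the exponential growth of the memory needed to hold the complete prime NLP in decomposable form. The worst-case base is 3, as it is for a plain list, and networks with programs of linear size approach it. For networks of bounded in-degree, sorting the complete input makes the memory polynomial, whereas a BDD applied to randomly ordered input does not lower the base.

Our main bounds are asymptotic, and they do not exclude useful savings on small benchmarks. The networks of Theorem 2 come from a probabilistic argument, and the constant $K$ is large. Some restriction on the representation is necessary, since the negative examples for a head fit in $2^n$ bits and determine its prime rules.

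Two questions remain. One is whether the worst case is $3^n/n^{O(1)}$, or whether a superpolynomial factor can always be saved. The other is whether some non-decomposable structure of size $2^{n+o(n)}$ can list the prime rules with delay polynomial in $n$.

## References

1. Bova, S., Capelli, F., Mengel, S., Slivovsky, F.: A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995
2. Chandra, A.K., Markowsky, G.: On the number of prime implicants. Discrete Mathematics 24, 7–11 (1978)
3. Coudert, O., Madre, J.C.: Implicit and incremental computation of primes and essential primes of Boolean functions. In: Design Automation Conference (1992)
4. Darwiche, A., Marquis, P.: A knowledge compilation map. Journal of Artificial Intelligence Research 17, 229–264 (2002)
5. de Colnet, A., Marquis, P.: On the complexity of enumerating prime implicants from decision-DNNF circuits. arXiv:2301.13328
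6. Dunham, B., Fridshal, R.: The problem of simplifying logical expressions. Journal of Symbolic Logic 24, 17–19 (1959)
7. Gashkov, S.B., Sergeev, I.S.: A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. Sbornik: Mathematics 203(10) (2012)
8. Hayase, K., Imai, H.: OBDDs of a monotone function and its prime implicants. Theory of Computing Systems 31 (1998)
9. Inoue, K., Ribeiro, T., Sakama, C.: Learning from interpretation transition. Machine Learning 94, 51–79 (2014)
10. Jukna, S.: Tropical complexity, Sidon sets, and dynamic programming. SIAM Journal on Discrete Mathematics 30(4) (2016)
11. Liem, E., Dubslaff, C.: Implicit computation of filtered prime implicants. arXiv:2608.05943 (2026)
12. McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp. 148–188 (1989)
13. Mileto, F., Putzolu, G.: Average values of quantities appearing in Boolean function minimization. IEEE Transactions on Electronic Computers 13 (1964)
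14. Minato, S.: Zero-suppressed BDDs for set manipulation in combinatorial problems. In: Design Automation Conference (1993)
15. Ribeiro, T., Inoue, K.: Learning prime implicant conditions from interpretation transition. In: Inductive Logic Programming (ILP 2014)
16. Ribeiro, T., Inoue, K., Sakama, C.: A BDD-based algorithm for learning from interpretation transition. In: Inductive Logic Programming (ILP 2013)
17. Sasao, T.: Ternary decision diagrams: survey. In: International Symposium on Multiple-Valued Logic (1997)
18. Sloan, R.H., Szörényi, B., Turán, G.: On $k$-term DNF with the largest number of prime implicants. SIAM Journal on Discrete Mathematics 21(4) (2008)

## A Appendix

### A.1 Proof of Lemma 1

A rule circuit for a $T$-thin family $F$ has size at least $|F|/(2T^3)$.

*Proof.* We may assume $|F|>T$. Let $A_g$ be the family computed at gate $g$. Call $g$ *large* if $|A_g|>T$, and *small* otherwise. Leaves are small.

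For a large gate $g$, let $B_g$ consist of all sets $b$ that use no literal occurring in $A_g$ and satisfy $A_g\times\{b\}\subseteq F$. Thinness gives $|B_g|\le T$. Say that $g$ *carries* $C$ if $g$ is large and $C\in A_g\times B_g$.

The output gate carries every $C\in F$. By acyclicity, we can assign $C$ to a gate $g$ that carries it while neither input of $g$ does. Write $C=a\cup b$ with $a\in A_g$ and $b\in B_g$.

**Case 1:** $g$ is a union. Then $a\in A_h$ for an input $h$. If $h$ were large, we would have $b\in B_h$, and $h$ would carry $C$. So $h$ is small, and at most $2T^2$ bodies are assigned to $g$.

**Case 2:** $g$ is the product of $h$ and $h'$. Write $a=a_1\cup a_2$ with $a_1\in A_h$ and $a_2\in A_{h'}$. Every literal occurring in $A_h$ occurs in $A_g$, so it belongs neither to $b$ nor to $a_2$. If $h$ were large, we would have $a_2\cup b\in B_h$, and $h$ would carry $C$. So $h$ is small, and likewise $h'$. At most $T^3$ bodies are assigned to $g$.

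Each gate thus receives at most $2T^3$ members of $F$. □

### A.2 Proof of Lemma 2

Discarding and erasing are free, and selecting one length costs a factor $(n+1)^2$.

*Proof.* Replacing the leaves $\{\{l\}\}$ by $\emptyset$ discards the sets containing $l$ at every gate. Replacing them by $\{\emptyset\}$ erases $l$ at every gate. Both claims follow by induction, and both replacements preserve separation.

To select a length, replace each gate $g$ by gates $g_0,\dots,g_n$, where $g_i$ computes the members of length $i$. A leaf or a union needs $n+1$ gates. If $g$ is the product of $h$ and $h'$, then lengths add by separation, so
$$g_i=\bigcup_{d=0}^{i}h_d\times h'_{i-d}.$$
This needs $\sum_{i=0}^n(2i+1)=(n+1)^2$ gates. □

### A.3 Proof of Theorem 1

The $2^s-1$ prime bodies of $P_s$ need size at least $2^{s-1}$.

*Proof.* A state *selects* the first index $i$ for which $y_i$ is false, or $s$ if there is none. For a body $C$, let $S(C)$ be the nonempty set of indices selected by states that satisfy $C$. Then $C$ is consistent exactly when it contains $x_i$ and all $z_{ij}$ for every $i\in S(C)$.

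For a nonempty $S\subseteq\{1,\dots,s\}$ with maximum $u$, put
$$C_S=\{y_i\mid i<u,\ i\notin S\}\cup\{\neg y_u\}\cup\{x_i\mid i\in S\}\cup\{z_{ij}\mid\{i,j\}\cap S\ne\emptyset\},$$
omitting $\neg y_u$ if $u=s$. We have $S(C_S)=S$, so $C_S$ is consistent.

Let $C$ be consistent, with $S(C)=S$ and $u=\max S$. Since $u$ can be selected, $C$ contains no $\neg y_i$ with $i<u$. Hence an index $i<u$ is absent from $S$ only if $y_i\in C$. If $u<s$, then $\neg y_u\in C$, as otherwise a later index could be selected. Thus $C\supseteq C_S$.

If $C_{S'}\subseteq C_S$, then the atoms $x_i$ give $S'\subseteq S$, while $S=S(C_S)\subseteq S(C_{S'})=S'$. So the bodies $C_S$ are pairwise incomparable, and they are exactly the prime bodies.

We show that they form a 1-thin family. Suppose it contains $A\times B$ with $|A|,|B|\ge2$. A prime body is determined by its atoms $x_i$. Hence there are $a,a'\in A$ with $x_i\in a\setminus a'$ for some $i$, and $b,b'\in B$ with $x_j\in b\setminus b'$ for some $j$. By separation, $i\ne j$, and $a'\cup b'$ contains neither $x_i$ nor $x_j$. So $z_{ij}\notin a'\cup b'$. But $z_{ij}$ belongs to both $a\cup b'$ and $a'\cup b$. It therefore belongs to both $a$ and $b$, which contradicts separation.

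By Lemma 1 the size is at least $\lceil(2^s-1)/2\rceil=2^{s-1}$. □

### A.4 Proof of Lemma 3

The surviving bodies of length $j$ form a thin family with high probability, and each body has an inverse polynomial chance of being a minimal survivor.

*Proof.* Put $\pi=2^{-(j+c)}\le1/2$. Then $1<\ln(2k)\le\pi m\le\ln(2k)+1/2$.

**Part (a).** Let $t=10k$ and $\Delta=\lceil\log t\rceil$. Call two bodies $a,a'$ of equal length *far* if $|a'\setminus a|\ge\Delta$. The number of bodies of that length that are not far from $a$, including $a$ itself, is at most
$$\sum_{d<\Delta}k^d(2k)^d\le(2k^2)^\Delta.$$
So among more than $T_k$ bodies of equal length we can greedily choose $t$ that are pairwise far.

A uniform state satisfies two far bodies of length $i$ with probability at most $2^{-i}/t$. By inclusion–exclusion, it satisfies at least one of $t$ pairwise far bodies of length $i$ with probability at least
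$$t2^{-i}-\binom t2\frac{2^{-i}}t\ge\frac t2\,2^{-i}.\tag{1}$$

Suppose that $A\times B$ consists of surviving bodies of length $j$, with $|A|,|B|>T_k$. By separation, all members of $A$ have one length $i$, and all members of $B$ have length $j-i$. No atom occurs in both families: equal signs are excluded by separation, and opposite signs are excluded because every union is a body.

We can therefore extract a *configuration*, meaning $t$ pairwise far bodies of some length $i$ and $t$ pairwise far bodies of length $j-i$, where the two lists use disjoint sets of atoms. All $t^2$ unions of this configuration survive.

Now fix any configuration. The two lists and $H$ use disjoint sets of atoms. By (1) and independence, a uniform state satisfies $H$ and a body from each list with probability at least $t^2\pi/4$. So all the unions survive with probability at most
$$e^{-t^2\pi m/4}\le e^{-25k^2}.$$
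There are at most $3^{2tk}\le e^{22k^2}$ configurations. The union bound proves (a).

**Part (b).** This is a variant of the classical computation for random functions [13]. A body $C$ of length $j$ survives with probability $q=(1-\pi)^m$. Since $4^{-\pi}\le1-\pi\le e^{-\pi}$,
$$\frac1{8k^2}\le q\le\frac1{2k}.$$

Condition on the survival of $C$. The draws are then independent and uniform over the states that do not satisfy $C\cup H$. For $l\in C$, let $C^l$ be $C$ with $l$ complemented. Each draw satisfies $C^l\cup H$ with probability at least $\pi$, so $C^l$ survives with conditional probability at most $q$.

Hence, with conditional probability at least $1-jq\ge1/2$, no $C^l$ survives. In that case no $C\setminus\{l\}$ survives, and $C$ is minimal. □

### A.5 Proof of Theorem 2

There are networks with property (i), and networks with property (ii), for which $\mathrm{mem}_p(E)\ge(3-\varepsilon)^n$.

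*Proof.* Choose $\delta>0$ with $3^{1-3\delta}>3-\varepsilon$, and put $D=\lceil4/\delta^2\rceil$. Let $\ell=3a$ be a large constant, fixed in Step 6, and let
$$r=\lfloor n/(\ell+D+1)\rfloor.$$
We use $r$ disjoint *blocks* of $\ell$ atoms. A body on one block is *balanced* if it has exactly $a$ positive and $a$ negative literals. The number of balanced bodies is
$$\gamma=\frac{\ell!}{(a!)^3}\ge\frac{3^\ell}{(\ell+1)^2},$$
because this is the largest of at most $(\ell+1)^2$ multinomial coefficients with sum $3^\ell$.

**Step 1: a test on two blocks.** Apply Lemma 3 to two model blocks, with $H=\emptyset$, $k=2\ell$ and $j=4a$. Let $\varphi$ be the fraction that survive among the $\gamma^2$ bodies balanced on both blocks. Its expectation is at least $1/(8k^2)$. Thinness fails with probability at most $e^{-3k^2}\le1/(16k^2)$, and $\varphi\le1$.

So we can fix a set $Z$ of drawn states for which the family $U$ of surviving bodies of length $4a$ is $T_{2\ell}$-thin and
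$$\varphi\ge\frac1{16k^2}=\frac1{64\ell^2}.$$

**Step 2: a graph on the blocks.** Draw $Dr$ ordered pairs of distinct blocks independently and uniformly, and call them edges. Let $S,S'$ be sets of at least $\delta r$ blocks each, not necessarily disjoint. For $\delta r\ge2$, one draw lies in $S\times S'$ with probability at least $\delta^2/2$. All draws miss it with probability at most $e^{-2r}$. Since $4^re^{-2r}<1$, we can fix the edges so that every such pair $S,S'$ is joined by an edge.

**Step 3: a conjunction with many prime implicants.** For each block, take the test that between $a$ and $2a$ of its atoms are true. For each edge $(u,v)$, identify the two model blocks with $u$ and $v$ by bijections, and take the test that the state of these blocks is not in $Z$. Call all these tests $g_1,\dots,g_M$, where $M=(D+1)r$, and let $g$ be their conjunction.

An implicant of $g$ has at least $a$ positive literals in each block. Otherwise, setting the unspecified atoms to false would fail that block's test. Likewise it has at least $a$ negative literals in each block.

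Let $W$ be the family of implicants of $g$ of length $2ar$. They have the least possible length, so they are prime. A body over the block atoms belongs to $W$ exactly when it is balanced on every block and its restriction to each edge lies in that edge's copy of $U$.

Choose all the bijections independently and uniformly. Permutations of a block act transitively on its balanced bodies. So a fixed body that is balanced on every block meets each edge condition with probability $\varphi$, independently over the edges. We can therefore fix the bijections so that
$$|W|\ge\gamma^r(64\ell^2)^{-Dr}.\tag{2}$$

**Step 4: $W$ is thin.** Let $A\times B\subseteq W$, with $A$ and $B$ nonempty. Call a block *$A$-rich* if the members of $A$ have more than $T_{2\ell}$ distinct restrictions to it. Define *$B$-rich* in the same way.

Suppose that an edge joins an $A$-rich block to a $B$-rich block. Restrict $A$ and $B$ to the union of these two blocks. The resulting families are separated, each has more than $T_{2\ell}$ members, and their product lies in a copy of $U$. This contradicts Step 1.

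By Step 2, one of the two families, say $A$, therefore has fewer than $\delta r$ rich blocks. It has at most $3^\ell$ restrictions to each rich block and at most $T_{2\ell}$ to each other block. Thus $W$ is $T$-thin for
$$T=3^{\delta\ell r}\,T_{2\ell}^{\,r}.\tag{3}$$

**Step 5: the networks.** Take $M-1$ further atoms $y_1,\dots,y_{M-1}$. They are available because $\ell r+M\le n$. Any remaining atoms are unused, and $p$ is any atom. Read $y_0$ as true and $y_M$ as false.

For (i), put
$$f_p=\bigvee_{i=1}^M\bigl(y_{i-1}\wedge\neg y_i\wedge g_i\bigr).$$
Each $g_i$ depends on at most $2\ell$ atoms. Expanding it gives at most $4^\ell M$ rules in total, each of length at most $2\ell+2$.

For (ii), let $f_p$ take the value of $g_i$, where $i\ge1$ is the first index with $y_i$ false. Query the atoms $y_i$ in order until this index is known, and then query the atoms of $g_i$ in a fixed order. This gives an ordered decision tree with at most $4^\ell M$ leaves. In both cases $K=4^\ell$ suffices.

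Fix a state of the block atoms. In both cases, if $g$ is true, then $f_p$ is true for all values of the $y_i$. If some $g_i$ is false, then $f_p$ is false when exactly $y_1,\dots,y_{i-1}$ are true. So a body over the block atoms is consistent with $E$ exactly when it is an implicant of $g$. In particular, every member of $W$ is prime for $E$.

**Step 6: the bound.** Take a circuit for a saturated family. By Lemma 2, discard the bodies that mention an atom outside the blocks, and keep those of length $2ar$. By Step 5, the result is exactly $W$. Lemma 1, (2) and (3) give
$$\log\mathrm{mem}_p(E)\ge r\beta_\ell-\log\bigl(2(n+1)^2\bigr),$$
where
$$\beta_\ell=(1-3\delta)\ell\log3-2\log(\ell+1)-D\log(64\ell^2)-3\log T_{2\ell}.$$

As $\ell$ grows with $\delta$ and $D$ fixed, $\beta_\ell/(\ell+D+1)$ tends to $(1-3\delta)\log3$. Fix $\ell$ so that this ratio exceeds $\log(3-\varepsilon)$. Since $r\ge n/(\ell+D+1)-1$, the bound follows for all sufficiently large $n$. □

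### A.6 Proof of Theorem 3 and Corollary 1

Random transitions force size $\binom kj2^j/n^{O(\log n)}$, and a random ordering forces size $3^{n-c}/n^{O(\log n)}$.

*Proof.* Apply Lemma 3 to the inhibitor $H$ and the initial states of the $m$ drawn transitions. Let $X$ count the minimal surviving bodies of length $j$, and put
$$\lambda=\binom kj2^j\Big/(32k^2).$$
By part (b), $\mathbb E X\ge2\lambda$.

**Concentration.** Whether $C$ is counted depends only on the draws that satisfy $H$ and falsify at most one literal of $C$. A given state falsifies at most one literal of exactly $(j+1)\binom kj$ bodies of length $j$ over the $k$ atoms. Changing one draw therefore changes $X$ by at most $d=2(j+1)\binom kj$.

For a function of $m$ independent variables with differences bounded by $d$, McDiarmid's inequality [12] states that
$$\Pr[X\le\mathbb EX-\lambda]\le\exp\bigl(-2\lambda^2/(md^2)\bigr).$$
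Here $2\lambda^2/(md^2)\ge2^{j-c}/n^{O(1)}$, which tends to infinity because $j-c\ge\sqrt n$. Also $k\ge\sqrt n$. So with probability $1-o(1)$, we have $X\ge\lambda$ and the surviving bodies of length $j$ form a $T_k$-thin family. Assume both.

**Restriction to $H$.** Take a circuit for a saturated family $F$. Discard the bodies that contain the complement of a literal of $H$, and erase the literals of $H$ from the others. Call the result $F'$.

Every $C\in F'$ survives. Indeed, $C\cup H$ contains a member of $F$ and is therefore consistent, whereas every drawn state that satisfies $H$ is a negative example.

Every minimal surviving body $C$ belongs to $F'$. Indeed, $C\cup H$ is consistent, so it contains a prime body $C_0\in F$. Then $C_0\setminus H$ belongs to $F'$, survives, and is contained in $C$. By minimality it equals $C$.

The members of $F'$ of length $j$ thus form a $T_k$-thin family with at least $\lambda$ members. Lemmas 1 and 2 give
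$$\mathrm{mem}_p(E)\ge\frac{\lambda}{2(n+1)^2T_k^3},$$
which proves the theorem.

**Random ordering.** Take $j=\lfloor2(k+1)/3\rfloor$. This choice maximizes $\binom kj2^j$, so $\binom kj2^j\ge3^k/(k+1)$. Since $c\le n/3$, we have $j\ge2k/3\ge4n/9\ge c+\sqrt n$ for large $n$, and the theorem applies.

Continue the independent draws until every transition has appeared. The order of first appearances is a uniformly random ordering, and the set of the first $m$ draws is one of its prefixes. The corollary follows. □

### A.7 Proof of Theorem 4

Under the lexicographic ordering, there are never more than $3^\kappa(n+1)$ prime bodies for $p$.

*Proof.* Fix a prefix of the ordering. Let $V$ be the set of atoms on which $f_p$ depends, and fix a body $C_1$ over $V$. There are at most $3^\kappa$ choices for $C_1$.

Call an assignment $w$ of the other atoms *unsafe* if some negative example $(v,w)$ satisfies $C_1$, where $v$ is an assignment of $V$. If $w'$ precedes $w$, then $(v,w')$ precedes $(v,w)$ and has the same value of $f_p$. So $w'$ is unsafe too. The safe assignments therefore form a final segment of the lexicographic order.

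If $C_1\cup C_2$ is prime, with $C_2$ over the other atoms, then $C_2$ is a prime implicant of the indicator function of this segment. A nonempty segment $\{w\mid w\ge w_0\}$ defines a monotone function, whose prime implicants correspond to its minimal true points. Each such point is either $w_0$ or is obtained from $w_0$ by changing one 0 to 1 and setting all later positions to 0. So there are at most $n+1$ choices for $C_2$. □
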